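# A substitution proof of the Kronecker precision formula for diffusion-based spatio-temporal Matérn fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion-based Matérn fields are non-separable models for spatio-temporal data. Their practical use rests on a theorem of Lindgren, Bakka, Bolin, Krainski and Rue, which expresses the precision matrix of the discretised field as a sum of Kronecker products. We give a short proof of this theorem under its original assumptions. The assumption on the temporal discretisation is an identity in one scalar variable, and the theorem follows by substituting the discretised spatial operator for that variable. The argument treats all operator orders at once and does not transform or decouple the stochastic equation. As a complement, we obtain the marginal spatial covariance and the temporal smoothness from one factorisation of the spectral measure.

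## 1. Introduction

### 1.1. Computing with spatio-temporal fields

Large spatio-temporal datasets call for Gaussian models whose precision matrices are sparse and cheap to assemble. In space, Matérn fields solve a stochastic partial differential equation (SPDE; Whittle, 1963), and finite element discretisations of that equation provide such matrices (Lindgren et al., 2011).

Lindgren et al. (2024) extended this approach to a family of diffusion-based space-time models, abbreviated DEMF. Their main theorem (Theorem 2 in the revised arXiv version, whose numbering we follow) starts from one discretisation scheme in time and one in space. It states that the joint precision matrix is a short sum of Kronecker products of matrices taken from the two schemes. Our aim is to simplify its proof.

### 1.2. Earlier precision matrix constructions

The only proof we know of the general theorem is that in Appendix D.3 of Lindgren et al. (2024). It uses a generalised eigenvalue problem to transform the evolution equation and its noise, first for temporal order one and then for order two. Higher orders are reached through a recursion from Lindgren et al. (2011). The resulting scalar equations are discretised, and their precision matrices are collected and transformed back.

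For first order equations with advection, Clarotto et al. (2024) and Pereira et al. (2026) write an implicit Euler scheme as a block linear system and read off its precision. These results concern a particular time stepping method, whereas the theorem allows any temporal order and any scheme whose precision has a prescribed form. For fractional orders, see Kirchner and Willems (2022) on regularity and Furset et al. (2026) on approximation.

We also read the precision off a block system, and we borrow two further standard ideas. One is to describe a spatial discretisation through functions of a symmetric matrix, as in Pereira and Desassis (2018); see also Bolin et al. (2020). The other is to obtain a time discretisation of a system by evaluating a scalar scheme at an operator, as is customary for parabolic equations (Thomée, 2006). Our contribution is to observe that together these reduce the theorem to one matrix product.

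### 1.3. Outline

Section 2 writes the model as a temporal equation with operator coefficients. Section 3 contains the discretisation, the theorem and its proof, followed by examples. Section 4, which is independent of Section 3, treats the marginal properties. We end with a discussion in Section 5.

## 2. The diffusion-based model as a temporal Matérn equation

Let $L_s$ be a positive spatial differential operator on a domain $\mathcal D$, for example $\gamma_s^2-\Delta$. Fix $\alpha_t\in\mathbb N$, real $\alpha_s,\alpha_e\ge0$, and $\gamma_t,\gamma_e>0$. The model DEMF$(\alpha_t,\alpha_s,\alpha_e)$ is

$$
\left(-\gamma_t^2\partial_t^2+L_s^{\alpha_s}\right)^{\alpha_t/2}u(\mathbf s,t)=\mathrm d\mathcal E_{\gamma_e^2L_s^{\alpha_e}}(\mathbf s,t)
\quad\text{on }\mathcal D\times[T_0,T_1],
\tag{1}
$$

with any spatial and temporal boundary conditions that give a well defined precision operator. The noise is white in time and has spatial precision $\gamma_e^2L_s^{\alpha_e}$. It can therefore be written as $\gamma_e^{-1}L_s^{-\alpha_e/2}\mathcal W$, where $\mathcal W$ denotes Gaussian white noise.

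Compare this with the temporal Matérn equation

$$
b^{1/2}\left(-\partial_t^2+\kappa^2\right)^{\alpha_t/2}v(t)=\mathcal W(t)
\quad\text{on }[T_0,T_1],
\tag{2}
$$

and let its coefficients depend on a variable $\lambda>0$ through

$$
b(\lambda)=\gamma_e^2\gamma_t^{2\alpha_t}\lambda^{\alpha_e},
\qquad
\kappa(\lambda)=\lambda^{\alpha_s/2}/\gamma_t .
\tag{3}
$$

After multiplication by $\gamma_eL_s^{\alpha_e/2}$, equation (1) is equation (2) with $L_s$ in place of $\lambda$.

## 3. Finite dimensional representation

We approximate the solution by

$$
u(\mathbf s,t)=\sum_{i=1}^{n_s}\sum_{j=1}^{n_t}\psi_i(\mathbf s)\phi_j(t)\,u_{i,j},
$$

where $\{\psi_i\}$ and $\{\phi_j\}$ are spatial and temporal bases. The weights are ordered as $\mathbf u=(u_{1,1},u_{2,1},\dots)$. The assumptions on the two schemes, each taken with its boundary conditions, are those of Lindgren et al. (2024).

**(i)** For $b>0$ and $\kappa\ge\lambda_0^{\alpha_s/2}/\gamma_t$, the weights $\mathbf v$ of the approximation $\sum_j\phi_jv_j$ to (2) have precision matrix
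$$
b\sum_{k=0}^{2\alpha_t}\kappa^{2\alpha_t-k}\,\mathbf J_{\alpha_t,k/2}
$$
for fixed symmetric matrices $\mathbf J_{\alpha_t,k/2}$.

**(ii)** For $a\ge0$, the weights $\mathbf w$ of the approximation $\sum_i\psi_iw_i$ to $L_s^{a/2}w=\mathcal W$ have precision matrix
$$
\mathbf K_a=\mathbf C^{1/2}\mathbf A^a\,\mathbf C^{1/2},
\qquad
\mathbf A=\mathbf C^{-1/2}\mathbf K_1\mathbf C^{-1/2},
$$
where $\mathbf K_1$ and the (possibly lumped) mass matrix $\mathbf C$ are symmetric and positive definite.

In (i), $\lambda_0$ is the smallest eigenvalue of $\mathbf A$, or equivalently of the problem $\mathbf K_1\mathbf e=\lambda\mathbf C\mathbf e$.

### 3.1. Substituting a matrix for a scalar

For a real function $f$ on the eigenvalues of $\mathbf A$, the matrix $f(\mathbf A)$ is $p(\mathbf A)$, where $p$ is any real polynomial that agrees with $f$ at those eigenvalues (Higham, 2008, Chapter 1). The choice of $p$ is immaterial because a symmetric matrix is diagonalisable. This is the usual meaning of $\mathbf A^a$ in (ii). From the definition, $f(\mathbf A)$ is symmetric, and $f\mapsto f(\mathbf A)$ preserves linear combinations and products.

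For a matrix of such functions, $\mathbf F(\lambda)=(f_{jl}(\lambda))$, let $\mathbf F[\mathbf A]$ be the block matrix $(f_{jl}(\mathbf A))$. In particular, for constant matrices $\mathbf J_k$,

$$
\mathbf F(\lambda)=\sum_k f_k(\lambda)\,\mathbf J_k
\quad\text{gives}\quad
\mathbf F[\mathbf A]=\sum_k\mathbf J_k\otimes f_k(\mathbf A).
\tag{4}
$$

**Lemma 1.** *If $\mathbf F$ and $\mathbf G$ are square and of the same size, then $\mathbf F[\mathbf A]^\top\mathbf G[\mathbf A]=(\mathbf F^\top\mathbf G)[\mathbf A]$.*

*Proof.* Block $(j,l)$ on the left is $\sum_m f_{mj}(\mathbf A)^\top g_{ml}(\mathbf A)=\left(\sum_m f_{mj}g_{ml}\right)(\mathbf A)$. ∎

### 3.2. The space-time approximation

The joint approximation is obtained by applying the spatial scheme and then the temporal scheme.

Condition (ii) says that $\mathbf A^{a/2}(\mathbf C^{1/2}\mathbf w)$ is a standard normal vector. In the coordinates $\mathbf C^{1/2}\mathbf w$, the spatial scheme thus replaces $L_s$ by $\mathbf A$, and spatial white noise by a standard normal vector. By Section 2, it turns (1) into equation (2) for a function with values in $\mathbb R^{n_s}$, with $\mathbf A$ in place of $\lambda$.

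The temporal scheme for (2), with coefficients (3), can be written as a linear system

$$
\mathbf H(\lambda)\,\mathbf v=\boldsymbol\eta,
\qquad
\boldsymbol\eta\sim\mathrm N(\mathbf 0,\mathbf I_{n_t}),
\tag{5}
$$

with $\mathbf H(\lambda)$ invertible. For a Galerkin or least squares method, these are the defining equations with their right hand side standardised. For a scheme specified only by its precision matrix, take $\mathbf H(\lambda)$ to be the symmetric square root of that matrix. Hence (5) is no restriction.

When the scheme is applied to the vector equation, each unknown and each noise variable becomes a vector in $\mathbb R^{n_s}$, and each coefficient $h_{jl}(\lambda)$ becomes $h_{jl}(\mathbf A)$. The space-time weights are therefore defined by

$$
\mathbf H[\mathbf A]\,(\mathbf I\otimes\mathbf C^{1/2})\,\mathbf u=\boldsymbol\xi,
\qquad
\boldsymbol\xi\sim\mathrm N(\mathbf 0,\mathbf I_{n_tn_s}).
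\tag{6}
$$

Remark 1 below verifies that this is the approximation used by Lindgren et al. (2024).

### 3.3. The precision matrix

**Theorem 1** (Lindgren et al., 2024, Theorem 2). *Under (i) and (ii), the weight vector $\mathbf u$ has precision matrix*

$$
\mathbf Q_{\mathbf u}=\gamma_e^2\sum_{k=0}^{2\alpha_t}\gamma_t^k\,\mathbf J_{\alpha_t,k/2}\otimes\mathbf K_{a_k},
\qquad
a_k=\alpha_s(\alpha_t-k/2)+\alpha_e .
$$

*Proof.* Every eigenvalue $\lambda$ of $\mathbf A$ has $\kappa(\lambda)\ge\kappa(\lambda_0)$, so (i) applies. The precision of $\mathbf v$ in (5) is $\mathbf H(\lambda)^\top\mathbf H(\lambda)$, and (i) and (3) give

$$
\mathbf H(\lambda)^\top\mathbf H(\lambda)=\gamma_e^2\sum_{k=0}^{2\alpha_t}\gamma_t^k\,\lambda^{a_k}\,\mathbf J_{\alpha_t,k/2}.
$$

Substitute $\mathbf A$ for $\lambda$. By Lemma 1 and (4),

$$
\mathbf H[\mathbf A]^\top\mathbf H[\mathbf A]=\gamma_e^2\sum_{k=0}^{2\alpha_t}\gamma_t^k\,\mathbf J_{\alpha_t,k/2}\otimes\mathbf A^{a_k}.
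\tag{7}
$$

Lemma 1 with $\mathbf F=\mathbf H^{-\top}$ and $\mathbf G=\mathbf H$ shows that $\mathbf H[\mathbf A]$ is invertible. By (6), the precision of $\mathbf u$ is then (7) multiplied on both sides by $\mathbf I\otimes\mathbf C^{1/2}$, which turns each $\mathbf A^{a_k}$ into $\mathbf K_{a_k}$. ∎

In particular, the distribution of $\mathbf u$ does not depend on how the temporal scheme was put in the form (5).

**Remark 1.** Lindgren et al. (2024) specify the joint approximation within their proof. They take $\mathbf C$-orthonormal solutions $\mathbf e_i$ of $\mathbf K_1\mathbf e_i=\lambda_i\mathbf C\mathbf e_i$ and set $\mathbf u=\sum_i\mathbf z_i\otimes\mathbf e_i$, where the $\mathbf z_i$ are independent temporal approximations with parameters $b(\lambda_i)$ and $\kappa(\lambda_i)$.

To compare, expand the solution of (6) in the same form. The vectors $\mathbf o_i=\mathbf C^{1/2}\mathbf e_i$ are orthonormal and satisfy $\mathbf o_i^\top f(\mathbf A)=f(\lambda_i)\mathbf o_i^\top$. Multiplying (6) by $\mathbf I\otimes\mathbf o_i^\top$ gives

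$$
\mathbf H(\lambda_i)\,\mathbf z_i=(\mathbf I\otimes\mathbf o_i^\top)\,\boldsymbol\xi .
$$

These are copies of (5) with independent standard normal right hand sides, so the two descriptions give the same distribution.

### 3.4. Examples

Let $\mathbf M_0=(\langle\phi_j,\phi_l\rangle)$ and $\mathbf M_2=(\langle\phi_j',\phi_l'\rangle)$.

For $\alpha_t=2$ with Neumann conditions in time, the Galerkin equations for (2) are $b^{1/2}(\mathbf M_2+\kappa^2\mathbf M_0)\mathbf v\sim\mathrm N(\mathbf 0,\mathbf M_0)$. Thus

$$
\mathbf H(\lambda)=\gamma_e\lambda^{\alpha_e/2}\,\mathbf M_0^{-1/2}\left(\gamma_t^2\mathbf M_2+\lambda^{\alpha_s}\mathbf M_0\right),
$$

and (6) rearranges to the tensor product Galerkin system

$$
\left(\gamma_t^2\,\mathbf M_2\otimes\mathbf C+\mathbf M_0\otimes\mathbf K_{\alpha_s}\right)\mathbf u
\sim\mathrm N\!\left(\mathbf 0,\ \gamma_e^{-2}\,\mathbf M_0\otimes\mathbf C\mathbf K_{\alpha_e}^{-1}\mathbf C\right).
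$$

For the iterated diffusion model DEMF(2,2,0), the theorem gives

$$
\gamma_e^{-2}\mathbf Q_{\mathbf u}
=\mathbf M_0\otimes\mathbf K_4
+2\gamma_t^2\,\mathbf M_2\otimes\mathbf K_2
+\gamma_t^4\,(\mathbf M_2\mathbf M_0^{-1}\mathbf M_2)\otimes\mathbf C .
$$

For $\alpha_t=1$ and piecewise linear basis functions, Lindgren et al. (2024, Appendix E) approximate stationary boundary conditions by the precision $b(\kappa^2\mathbf M_0+2\kappa\mathbf M_1+\mathbf M_2)$, where $\mathbf M_1=\operatorname{diag}(\tfrac12,0,\dots,0,\tfrac12)$. For the critical diffusion model DEMF(1,2,1), this gives

$$
\gamma_e^{-2}\mathbf Q_{\mathbf u}
=\mathbf M_0\otimes\mathbf K_3
+2\gamma_t\,\mathbf M_1\otimes\mathbf K_2
+\gamma_t^2\,\mathbf M_2\otimes\mathbf K_1 .
$$

## 4. Marginal properties

The function $\kappa(\lambda)$ also gives a quick route to Propositions 1 and 2 of Lindgren et al. (2024). Take $\mathcal D=\mathbb R^d$ and $L_s=\gamma_s^2-\Delta$ with $\gamma_s>0$, let time range over $\mathbb R$, and allow real $\alpha_t$. The stationary solution has spectral density

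$$
S(\boldsymbol\omega_s,\omega_t)=\frac{1}{(2\pi)^{d+1}\,b(\lambda)\,\{\omega_t^2+\kappa(\lambda)^2\}^{\alpha_t}},
\qquad
\lambda=\gamma_s^2+\|\boldsymbol\omega_s\|^2 .
\tag{8}
$$

The smoothness index of a one-dimensional marginal with spectral density $S_1$ is the supremum of the $a\ge0$ for which $\int_0^\infty\omega^{2a}\log(1+\omega)S_1(\omega)\,\mathrm d\omega$ is finite. With $K_\nu$ the modified Bessel function of the second kind, write

$$
R_\nu(r)=\frac{r^\nu K_\nu(r)}{2^{\nu-1}\Gamma(\nu)},
\qquad
c_{d,\beta}=\frac{\Gamma(\beta-d/2)}{(4\pi)^{d/2}\Gamma(\beta)} .
$$

**Proposition 1.** *Let $\alpha=\alpha_e+\alpha_s(\alpha_t-1/2)$ and $\nu_s=\alpha-d/2$. The variance is finite exactly when $\alpha_t>1/2$ and $\nu_s>0$. In that case the following hold.*

*(a) The spatial smoothness index is $\nu_s$, and the covariance at spatial lag $\mathbf h$ and temporal lag zero is*
$$
\frac{c_{1,\alpha_t}\,c_{d,\alpha}}{\gamma_e^2\gamma_t\gamma_s^{2\nu_s}}\,R_{\nu_s}(\gamma_s\|\mathbf h\|).
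$$

*(b) The temporal smoothness index is $\min(\alpha_t-1/2,\ \nu_s/\alpha_s)$, where $\nu_s/0=\infty$.*

*(c) For $d=2$ and $\alpha_s>0$, the marginal temporal spectrum is proportional to*
$$
{}_2F_1\!\left(\alpha_t,\rho;\rho+1;-\omega_t^2\gamma_t^2/\gamma_s^{2\alpha_s}\right),
\qquad
\rho=\alpha_t+(\alpha_e-1)/\alpha_s .
$$

*Proof.* The spectral measure becomes a product measure when $\omega_t$ is measured in units of $\kappa(\lambda)$. The details are in Appendix A. ∎

## 5. Discussion

We have obtained the Kronecker formula by evaluating the temporal assumption at a matrix. Compared with the original proof, there is no transformation of the equation or its noise, no separate treatment of orders one and two, no recursion in $\alpha_t$, and no reassembly of modes. Both proofs use the diagonalisability of a symmetric matrix. Here it enters through the definition of $f(\mathbf A)$, which is already needed to state (ii). Eigenvectors appear only in Remark 1, which compares two descriptions of the approximation and is not used in the proof.

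The argument also shows which assumptions matter. Condition (i) is needed only at the values $\kappa(\lambda)$ for eigenvalues $\lambda$ of $\mathbf A$. Neither its polynomial form nor the integrality of $\alpha_t$ is essential. For a temporal precision $b\sum_kg_k(\kappa)\mathbf J_k$ with arbitrary real functions $g_k$, the same substitution gives

$$
\mathbf Q_{\mathbf u}=\sum_k\mathbf J_k\otimes\mathbf C^{1/2}\,b(\mathbf A)\,g_k(\kappa(\mathbf A))\,\mathbf C^{1/2},
$$

although the spatial factors need not be sparse. Like the original theorem, these formulas identify the distribution of the discretised field. Its convergence under mesh refinement is a separate question.

## Appendix A. Proof of Proposition 1

Set $\omega_t=\kappa(\lambda)w$ in (8). Since $b(\lambda)\kappa(\lambda)^{2\alpha_t-1}=\gamma_e^2\gamma_t\lambda^\alpha$,

$$
S(\boldsymbol\omega_s,\omega_t)\,\mathrm d\boldsymbol\omega_s\,\mathrm d\omega_t
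=\frac1{\gamma_e^2\gamma_t}\cdot
\frac{\mathrm d\boldsymbol\omega_s}{(2\pi)^d\lambda^{\alpha}}\cdot
\frac{\mathrm dw}{2\pi(1+w^2)^{\alpha_t}} .
\tag{9}
$$

Lindgren et al. (2024, Appendix D.2) use this change of variables inside an upper bound. Applied to the measure itself, it gives necessary and sufficient conditions together. In particular, the total mass is finite exactly when $\alpha>d/2$ and $\alpha_t>1/2$.

For a finite measure, the logarithm in the definition of the smoothness index does not affect the supremum. Indeed, for each $\epsilon>0$ we have $1\le\log(1+\omega)\le\omega^\epsilon$ for all large $\omega$.

**(a)** The Matérn Fourier pair (Whittle, 1963; Lindgren et al., 2011) states that, for $\beta>d/2$ and $\gamma>0$,

$$
\int_{\mathbb R^d}\frac{e^{i\boldsymbol\omega\cdot\mathbf h}\,\mathrm d\boldsymbol\omega}{(2\pi)^d(\gamma^2+\|\boldsymbol\omega\|^2)^\beta}
=c_{d,\beta}\,\gamma^{d-2\beta}R_{\beta-d/2}(\gamma\|\mathbf h\|),
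$$

with $R_\nu(0)=1$. Apply it to the spatial factor of (9) at lag $\mathbf h$, and to the temporal factor at lag zero, to obtain the covariance. In polar coordinates, $\int|\omega_{s,1}|^{2a}\lambda^{-\alpha}\,\mathrm d\boldsymbol\omega_s$ is finite exactly when $a<\alpha-d/2$, which gives the index.

**(b)** By (9) and Tonelli's theorem, the integral of $|\omega_t|^{2a}$ against the spectral measure is a positive constant times

$$
\int_{\mathbb R^d}\frac{\mathrm d\boldsymbol\omega_s}{(\gamma_s^2+\|\boldsymbol\omega_s\|^2)^{\alpha-a\alpha_s}}
\int_{\mathbb R}\frac{|w|^{2a}\,\mathrm dw}{(1+w^2)^{\alpha_t}} .
$$

The first factor is finite exactly when $a\alpha_s<\nu_s$, and the second exactly when $a<\alpha_t-1/2$.

**(c)** For $d=2$, integrating over the angle replaces $\mathrm d\boldsymbol\omega_s$ by $\pi\,\mathrm d\lambda$. Put $z=\omega_t^2\gamma_t^2/\gamma_s^{2\alpha_s}$ and $y=(\gamma_s^2/\lambda)^{\alpha_s}$. By (8), the temporal spectrum is proportional to

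$$
\int_{\gamma_s^2}^\infty\frac{\mathrm d\lambda}{\lambda^{\alpha_e}(\gamma_t^2\omega_t^2+\lambda^{\alpha_s})^{\alpha_t}}
\ \propto\ \int_0^1\frac{y^{\rho-1}\,\mathrm dy}{(1+zy)^{\alpha_t}}
=\frac1\rho\,{}_2F_1(\alpha_t,\rho;\rho+1;-z).
$$

The last equality is Euler's integral (Olver et al., 2010, equation 15.6.1), valid for $z\ge0$ and $\rho>0$. Here $\rho=\nu_s/\alpha_s+1/2>0$. ∎
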